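\documentclass[aps,prl,reprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\LL}{\mathsf{L}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Sharp Quantum Stam Inequalities from a Quantum Fisher Information Family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stam's isoperimetric inequality bounds entropy from below in terms of Fisher information and is an equality for every Gaussian law. Its standard quantum version, built on a single quantum Fisher information (QFI), is strict for thermal states and void for pure ones. We obtain a sharp version by averaging the log-determinants of the QFI matrices that interpolate between the symmetric and right logarithmic derivatives (SLD and RLD). For finitely many bosonic modes of finite energy and an arbitrary quantum memory, this average gives a lower bound on the conditional von Neumann entropy that every Gaussian state saturates. The bound is the exact infimum of the conditional entropy among states whose QFI matrices do not exceed the given ones. Its deficit cannot grow under Gaussian channels, and without memory it vanishes only for Gaussian states. We derive it from a two-sided, nonasymptotic bound on the Holevo information, valid for every continuously differentiable quantum statistical model with finite mean SLD QFI, under a continuously differentiable prior with finite variance and Fisher information.
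\end{abstract}

\maketitle

Fisher information controls both how small an estimation error can be and how small an entropy can be. Let $p$ be a probability density on $\mathbb{R}^m$ with covariance matrix $\Sigma_p$, Fisher information matrix $J_p=\int\nabla p\,\nabla p^\top/p$, and differential entropy $h(p)$. Then
\begin{align}
\tfrac12\ln\det(2\pi eJ_p^{-1})\leq h(p)\leq\tfrac12\ln\det(2\pi e\Sigma_p).\label{eq:classical}
\end{align}
The outer terms give a Cram\'er--Rao inequality. The left inequality is Stam's isoperimetric inequality~\cite{Stam,DCT}, which is equivalent to the Gaussian logarithmic Sobolev inequality~\cite{Gross,Carlen}. Every Gaussian density saturates the whole chain. Applied to posterior distributions, the chain bounds the information that data carry about a parameter~\cite{Efroimovich}, a quantity whose large-sample expansion singles out the Jeffreys prior~\cite{CB}.

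Quantum theory has infinitely many Fisher informations~\cite{Petz}, so one must decide which of them governs each question. For estimation errors, Yamaguchi and Tajima~\cite{YT} recently showed that the answer is a whole family. They used Yamagata's $\beta$-logarithmic derivative ($\beta$-LD) quantum Fisher information (QFI) matrices $\F^\beta$~\cite{Yamagata}, which run from the symmetric logarithmic derivative (SLD) at $\beta=0$ to the right logarithmic derivative (RLD) as $\beta\to1$. Their theorem identifies the feasible covariance matrices of the Holevo Cram\'er--Rao bound~\cite{Holevo82} as those that dominate every $(\F^\beta)^{-1}$.

For entropy, the usual choice has been the Bogoliubov--Kubo--Mori (BKM) information, because it is the derivative of the entropy under diffusion~\cite{KS}. It leads to an isoperimetric inequality for bosonic modes~\cite{HKV,DPR}, which extends to quantum memories~\cite{DT,DH}. That inequality is strict for thermal states, and it says nothing about pure states, whose BKM information is infinite. Sharp logarithmic Sobolev and entropy-production inequalities are known for phase-insensitive dynamics, with thermal optimizers~\cite{CM,DTG,BRK,BM26}. The recent proofs of the entropy photon-number inequality~\cite{EPnI} and of Gaussian optimality for entanglement of formation and classical capacity~\cite{GA} concern entropies without a quantum memory. On the statistical side, QFI has been used to bound the mutual information of measurement outcomes~\cite{GLMM}, and the asymptotics of universal coding are known for the model of all states~\cite{KrS,Hayashi}. None of these works gives a quantum form of Eq.~\eqref{eq:classical} that all Gaussian states saturate.

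Here we prove such an inequality. The quantity that replaces $\ln\det J_p$ is $\int_0^1\ln\det\F^\beta\,d\beta$. We establish the resulting chain for the Holevo information of a differentiable statistical model and for the conditional entropy of finite-energy bosonic modes. In the second setting, it solves the isoperimetric problem: it gives the least conditional entropy compatible with the QFI matrices of any given state. The family that determines precision through an intersection therefore controls entropy through a geometric mean.

The argument follows Stam's heat-flow method~\cite{Stam,DCT}. The BKM information is the uniform average of the $\beta$-LD QFIs. Decompositions of this kind go back to Lesniewski and Ruskai~\cite{LR}, and one was used by Beigi and Mehrabi~\cite{BM} to prove entropy monotonicity under convolution. Our step is to bound each complex matrix $\F^\beta$ separately along the flow and to integrate in time before averaging over $\beta$. This order of operations loses nothing on Gaussian states.

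\textit{\textbf{Holevo information and conditional entropy.}}--- Hilbert spaces are separable and logarithms are natural. An ensemble consists of a prior density $p$ on $\mathbb{R}^m$ and states $\rho_\theta$. Its Holevo information is
\begin{align}
\chi\coloneqq\int p(\theta)D(\rho_\theta\|\bar\rho)\,d\theta,\qquad\bar\rho\coloneqq\int p(\theta)\rho_\theta\,d\theta,
\end{align}
where $D$ is the relative entropy. Thus $h(p)-\chi$ is the entropy of the parameter given the quantum system. We call the ensemble \emph{admissible} if $p$ is $C^1$ with finite $\Sigma_p$ and $J_p$, the map $\theta\mapsto\rho_\theta$ is $C^1$ in trace norm on an open set containing the support of $p$, and the SLD QFI has finite mean under $p$. The states may have any rank. By Eq.~\eqref{eq:classical}, $h(p)$ is finite.

A system $A$ of $n$ bosonic modes has quadratures $R=(R_1,\ldots,R_{2n})$ with $[R_j,R_k]=\ii\Omega_{jk}$, and its vacuum has covariance $I/2$. Let $\rho$ be a state of $A$ and an arbitrary memory $M$. We say that $\rho$ has \emph{finite energy} if $R$ has finite second moments. We then take $R$ to be centered and denote its covariance matrix by $\Gamma$. The conditional entropy
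\begin{align}
S(A|M)\coloneqq S(\rho_A)-D(\rho\|\rho_A\otimes\rho_M)
\end{align}
is finite~\cite{Kuznetsova}. The \emph{displacement model} of $\rho$ is $\rho_\theta=e^{-\ii\theta^\top\Omega R}\rho\,e^{\ii\theta^\top\Omega R}$, in which $R$ has mean $\theta\in\mathbb{R}^{2n}$. For finite energy, this model is $C^1$ and its SLD QFI is finite and constant. A \emph{Gaussian ensemble} consists of Gaussian states with a fixed covariance and mean $T\theta$, for a real matrix $T$, together with a nondegenerate Gaussian prior.

\textit{\textbf{The $\beta$-LD information and error matrices.}}--- For $|\beta|<1$, put
\begin{align}
\mathbb{J}^\beta_\rho(X)&\coloneqq\tfrac{1+\beta}{2}\rho X+\tfrac{1-\beta}{2}X\rho,\nonumber\\
\|X\|^2_{\rho,\beta}&\coloneqq\Tr[X^\dag\mathbb{J}^\beta_\rho(X)].
\end{align}
With $\rho=\sum_k\mu_k\ket{k}\bra{k}$, the $\beta$-LD QFI matrix~\cite{Yamagata,YT} is
\begin{align}
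\F^\beta_{ij}\coloneqq\sum_{\mu_k+\mu_l>0}\frac{2\braket{k|\partial_i\rho|l}\braket{l|\partial_j\rho|k}}{(1-\beta)\mu_k+(1+\beta)\mu_l}.\label{eq:series}
\end{align}
For $c\in\mathbb{C}^m$, write $\partial_c=\sum_jc_j\partial_j$ and $c\cdot\theta=\sum_jc_j\theta_j$. Positivity forces $\partial_j\rho$ to vanish between vectors in the kernel of $\rho$. Completing the square in each matrix element therefore gives
\begin{align}
c^\dag\F^\beta c=\sup_X\bigl\{2\re\Tr(X^\dag\partial_c\rho)-\|X\|^2_{\rho,\beta}\bigr\},\label{eq:var}
\end{align}
where $X$ ranges over bounded, not necessarily Hermitian, operators. By the Kadison--Schwarz inequality, $\F^\beta$ cannot increase under a channel. It is additive on tensor products, satisfies $\F^{-\beta}=(\F^\beta)^\top$, and obeys
\begin{align}
(1+|\beta|)^{-1}\F^0\leq\F^\beta\leq(1-|\beta|)^{-1}\F^0.\label{eq:compare}
\end{align}

For an admissible ensemble, define Hermitian information and error matrices by
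\begin{align}
\I^\beta&\coloneqq J_p+\int p(\theta)\F^\beta_\theta\,d\theta,\\
c^\dag V^\beta c&\coloneqq\inf_O\int p(\theta)\|c\cdot\theta-O\|^2_{\rho_\theta,\beta}\,d\theta,\label{eq:V}
\end{align}
with $O$ bounded. The matrix $V^0$ is Personick's Bayesian error matrix~\cite{Personick}, and its $\beta$-dependent versions were studied in Ref.~\cite{ZS}. We have $V^\beta\leq\Sigma_p$ and $V^\beta\leq2V^0$, and $V^\beta$ cannot decrease under a channel.

For a finite-energy state $\rho$ of $AM$, let $\F^\beta_\rho$ be the QFI matrix of its displacement model, and define
\begin{align}
c^\dag W^\beta_\rho c\coloneqq\inf_{O}\|c\cdot R-O\|^2_{\rho,\beta},\label{eq:W}
\end{align}
with $O$ bounded and acting on $M$. Without memory, $W_\rho^\beta$ equals
\begin{align}
\Gamma^\beta\coloneqq\Gamma-\ii\beta\Omega/2,
\end{align}
and in general $W_\rho^\beta\leq\Gamma^\beta\leq2\Gamma$. Finally, for a family of positive definite matrices $K^\beta$, we write
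\begin{align}
\LL[K^\beta]\coloneqq\frac12\int_0^1\ln\det K^\beta\,d\beta.
\end{align}

\textit{\textbf{Main results.}}--- The first theorem is the quantum form of Eq.~\eqref{eq:classical} for a classical parameter.

\begin{theorem}\label{thm:model}
Every admissible ensemble satisfies
\begin{align}
\LL[2\pi e(\I^\beta)^{-1}]\leq h(p)-\chi\leq\LL[2\pi eV^\beta].\label{eq:main1}
\end{align}
Both inequalities are equalities for every Gaussian ensemble.
\end{theorem}

For a Gaussian prior with covariance $\Sigma$ and mean QFI $\bar\F^\beta$, the left inequality reads
\begin{align}
\chi\leq\frac12\int_0^1\ln\det(I+\Sigma\bar\F^\beta)\,d\beta.\label{eq:gaussprior}
\end{align}
The second theorem replaces the parameter by noncommuting quadratures.

\begin{theorem}\label{thm:stam}
Every finite-energy state $\rho$ of $n$ modes $A$ and a memory $M$ satisfies
\begin{align}
n-\LL[\F_\rho^\beta]\leq S(A|M)\leq n+\LL[W_\rho^\beta].\label{eq:main2}
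\end{align}
Both inequalities are equalities if $M$ consists of finitely many modes and $\rho$ is Gaussian. Moreover:

(a) The number $n-\LL[\F_\rho^\beta]$ is the infimum of $S(A|M')_\sigma$ over all memories $M'$ and finite-energy states $\sigma$ with $\F_\sigma^\beta\leq\F_\rho^\beta$ for every $\beta\in[0,1)$. Gaussian states suffice in this infimum.

(b) The deficit $\Delta(A|M)\coloneqq S(A|M)-n+\LL[\F_\rho^\beta]$ does not increase when a Gaussian channel acts on $A$.

(c) Without memory, the deficit vanishes if and only if $\rho$ is Gaussian.
\end{theorem}

We prove Eqs.~\eqref{eq:main1} and~\eqref{eq:main2} and their Gaussian equality cases below. Parts (a)--(c) and the two corollaries that follow are proved in the Supplemental Material. We add three comments.

First, Eq.~\eqref{eq:main2} contains two known bounds. The BKM matrix is $\F^{\rm BKM}=\int_0^1\re\F^\beta d\beta$, so concavity of $\ln\det$ gives
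\begin{align}
S(A|M)\geq n-n\ln\bigl(\Tr\F_\rho^{\rm BKM}/2n\bigr),\label{eq:old}
\end{align}
the inequality of Refs.~\cite{HKV,DPR,DH}. For a bosonic memory, taking $O$ linear in its quadratures turns the upper bound into the Gaussian maximum-entropy principle for conditional entropy~\cite{HSH,EW}. We also obtain a bound in terms of the SLD alone. Equation~\eqref{eq:series} implies $\re\F^\beta\leq\F^0/(1-\beta^2)$, whence
\begin{align}
S(A|M)\geq n\ln(4/e)-\tfrac12\ln\det\F_\rho^0 .
\end{align}
The constant is optimal. A two-mode squeezed vacuum with $\Gamma=\nu I$ has $\F_\rho^0=4\nu I$ and $S(A|M)=-\ln(e\nu)+o(1)$ as $\nu\to\infty$.

Second, the two sides of Eq.~\eqref{eq:main1} meet for many copies once the prior is localized. This gives a quantum Clarke--Barron formula~\cite{CB} for general regular models; compare Refs.~\cite{KrS,Hayashi} for the model of all states.

\begin{corollary}\label{cor:CB}
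Let $\theta\mapsto\rho_\theta$ be an injective $C^2$ family of finite-dimensional states of constant rank on an open set $\Theta$, with $\F_\theta^0>0$. Let $p$ be a $C^1$ prior with compact support in $\Theta$ and finite $J_p$. The Holevo information of $\rho_\theta^{\otimes N}$ is
\begin{align}
\chi_N=\frac m2\ln\frac{N}{2\pi e}+h(p)+\int p(\theta)\,\LL[\F_\theta^\beta]\,d\theta+o(1).\nonumber
\end{align}
\end{corollary}

The role of the Jeffreys density is thus played by $\exp\LL[\F_\theta^\beta]$.

Third, for Gaussian ensembles the family also determines how much information a measurement can extract. This needs only the commutative case of Theorem~\ref{thm:model}, which is Efroimovich's inequality~\cite{Efroimovich}, and the matrix theorem behind Ref.~\cite{YT}.

\begin{corollary}\label{cor:acc}
A Gaussian ensemble with prior covariance $\Sigma$ and $\F^0>0$ has accessible information
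\begin{align}
I_{\rm acc}=\sup_V\tfrac12\ln\det(I+\Sigma V^{-1}),
\end{align}
where $V$ is real symmetric and $V\geq(\F^\beta)^{-1}$ for all $\beta\in[0,1)$. Gaussian measurements suffice.
\end{corollary}

Holevo obtained Gaussian optimality here under a threshold condition~\cite{Holevo21}, and logarithmic Sobolev inequalities were applied to related one-mode problems in Ref.~\cite{HF}. Reference~\cite{GA} treats the closely related capacity problem for multimode Gaussian channels by other means.

\textit{\textbf{A separation from all monotone Riemannian metrics.}}--- The sharpness above cannot be achieved by replacing the BKM metric with a better one. Take thermal modes with covariance $\nu I$, where $\nu>1/2$, and entropy
\begin{align}
s(\nu)=(\nu+\tfrac12)\ln(\nu+\tfrac12)-(\nu-\tfrac12)\ln(\nu-\tfrac12).\nonumber
\end{align}
In model I, two parameters displace the two quadratures of one mode. In model II, they displace one quadrature in each of two modes. With $\alpha\coloneqq\nu^2-\beta^2/4$, Eq.~\eqref{eq:gaussF} below gives
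\begin{align}
\F_{\rm I}^\beta=\frac1\alpha\begin{pmatrix}\nu&\ii\beta/2\\-\ii\beta/2&\nu\end{pmatrix},\qquad
\F_{\rm II}^\beta=\frac{\nu}{\alpha}I.
\end{align}
Up to scale, these are two principal blocks of the qutrit QFI matrix in Ref.~\cite{YT}. Every monotone Riemannian metric is a mixture of the matrices $\re\F^\beta$ and their limit at $\beta=1$~\cite{Petz,LR}. All such metrics therefore agree on the two models.

Their Holevo informations differ. For the Gaussian prior with covariance $tI$, equality in Eq.~\eqref{eq:gaussprior} yields
\begin{align}
\chi_{\rm II}-\chi_{\rm I}=-\frac12\int_0^1\ln\Bigl[1-\frac{t^2\beta^2}{4(\alpha+t\nu)^2}\Bigr]d\beta>0.
\end{align}
As $t\to\infty$, the gap tends to $\ln(e\nu)-s(\nu)$, which approaches $1-\ln2$ at zero temperature. An upper bound on $\chi$ that depends on the model only through monotone Riemannian metrics must hold for model II, so it misses model I by at least this gap. The imaginary parts of the $\F^\beta$ are essential.

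A single thermal mode also shows what Eq.~\eqref{eq:old} loses. That bound equals $1-\ln\ln[(2\nu+1)/(2\nu-1)]$ and tends to $-\infty$ as $\nu\to1/2$. Theorem~\ref{thm:stam} gives
\begin{align}
1+\frac12\int_0^1\ln(\nu^2-\beta^2/4)\,d\beta=s(\nu)
\end{align}
at every temperature.

\textit{\textbf{Proof of Theorem~\ref{thm:model}.}}--- We begin by reducing to faithful finite-dimensional states. Embed the Hilbert space in an infinite-dimensional one if necessary, and take projectors $P_d$ of rank $d$ increasing to the identity. With $\lambda_d=1-1/d$, the channels
\begin{align}
\Lambda_d(\sigma)\coloneqq\lambda_dP_d\sigma P_d+\Tr(\sigma-\lambda_dP_d\sigma)\,P_d/d\label{eq:Lambda}
\end{align}
satisfy $\Lambda_d(\sigma)\geq P_d/d^2$ and $\Lambda_d(\sigma)\to\sigma$ in trace norm for each state $\sigma$. Let a subscript $d$ refer to the ensemble $\Lambda_d(\rho_\theta)$.

Monotonicity and lower semicontinuity of $D$, with Fatou's lemma, give $\chi_d\to\chi$. We also have $\I_d^\beta\leq\I^\beta$ and $V^\beta\leq V_d^\beta\leq\Sigma_p$. For each fixed $O$, the integral in Eq.~\eqref{eq:V} converges as $d\to\infty$, so $V_d^\beta\to V^\beta$. Both inequalities in Eq.~\eqref{eq:main1} thus pass to the limit, the right one by the reverse Fatou lemma. We may assume from now on that the dimension is finite and that $\varepsilon I\leq\rho_\theta\leq I$ for some $\varepsilon>0$.

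Let $g_t$ be the centered Gaussian density with covariance $tI$. Put $\omega_0(\theta)=p(\theta)\rho_\theta$, $\omega_t=\omega_0*g_t$, and $p_t=p*g_t$, so that $\varepsilon p_tI\leq\omega_t\leq p_tI$. Define
\begin{align}
H(t)\coloneqq-\int\Tr[\omega_t\ln\omega_t]\,dx-S(\bar\rho).
\end{align}
This is $h(p_t)$ minus the Holevo information of the states $\omega_t/p_t$ under the prior $p_t$. In particular, $H(0)=h(p)-\chi$.

The function $H$ is continuous at $0$. Indeed, $h(p_t)\to h(p)$ because $p$ has finite variance and entropy. The remaining term $\int p_tS(\omega_t/p_t)$ converges because $\omega_t\to\omega_0$ in $L^1$ and its integrand is a continuous function of $\omega_t$ bounded by a multiple of $\Tr\omega_t$.

For large $t$, we use
\begin{align}
h(g_t)\leq H(t)\leq\tfrac12\ln\det[2\pi e(\Sigma_p+tI)].\label{eq:larget}
\end{align}
The right inequality follows from $H(t)\leq h(p_t)$. For the left one, write $H(t)=-\int D(\omega_t(x)\|\bar\rho)\,dx$, with $D(X\|Y)=\Tr X(\ln X-\ln Y)$. The pair $(\omega_t(x),\bar\rho)$ is the $p$-average of $(g_t(x-\theta)\rho_\theta,\rho_\theta)$, and joint convexity of $D$ gives the claim. Hence $H(t)=\frac m2\ln(2\pi et)+o(1)$.

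Next we differentiate $H$. For a positive definite matrix $\omega$, let $q_\beta(\omega,\xi)\coloneqq\Tr[\xi^\dag(\mathbb{J}^\beta_\omega)^{-1}\xi]$, and set $q_\beta(0,0)=0$. Define $\I^\beta(t)$ by
\begin{align}
c^\dag\I^\beta(t)c\coloneqq\int q_\beta(\omega_t,\partial_c\omega_t)\,dx.
\end{align}
Since $(\mathbb{J}^\beta_\omega)^{-1}\omega=I$ and $\Tr\partial_c\rho_\theta=0$, we have $\I^\beta(0)=\I^\beta$.

For $t$ in a compact subinterval of $(0,\infty)$, Jensen's inequality and $\varepsilon p_tI\leq\omega_t\leq p_tI$ give $\|\ln\omega_t(x)\|\leq C(1+|x|^2)$. The first two spatial derivatives of $\omega_t$ are bounded in norm by a multiple of $p_{t'}$ for a fixed larger $t'$, and $p_{t'}$ has finite variance. We may therefore differentiate under the integral, use $\partial_t\omega_t=\frac12\sum_j\partial_j^2\omega_t$, and integrate by parts:
\begin{align}
H'(t)&=\frac12\sum_j\int\Tr[\partial_j\omega_t\,\partial_j\ln\omega_t]\,dx\nonumber\\
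&=\frac12\int_0^1\Tr\I^\beta(t)\,d\beta.\label{eq:deBruijn}
\end{align}
The second line follows in an eigenbasis of $\omega_t(x)$ from
\begin{align}
\frac{\ln u-\ln v}{u-v}=\int_{-1}^1\frac{d\beta}{(1-\beta)u+(1+\beta)v}
\end{align}
and from $\Tr\I^{-\beta}(t)=\Tr\I^\beta(t)$.

The central estimate is that, for each $\beta$ and $t>0$,
\begin{align}
(V^\beta+tI)^{-1}\leq\I^\beta(t)\leq\bigl[(\I^\beta)^{-1}+tI\bigr]^{-1}.\label{eq:flow}
\end{align}
To prove the upper bound, split $c=a+b$ with $a,b\in\mathbb{C}^m$, and let
\begin{align}
\xi(\theta,z)\coloneqq g_t(z)\,\partial_a\omega_0(\theta)+\omega_0(\theta)\,\partial_bg_t(z).
\end{align}
The pair $(\omega_t(x),\partial_c\omega_t(x))$ is the integral over $\theta$ of $(g_t(z)\omega_0(\theta),\xi(\theta,z))$ at $z=x-\theta$. Here $\partial_a\omega_0\in L^1$, by the Cauchy--Schwarz inequality and finiteness of $\I^0$. As in Eq.~\eqref{eq:var}, $q_\beta$ is a supremum of real-linear functions of its two arguments, so it is subadditive under integration. Moreover,
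\begin{align}
q_\beta(g_t\omega_0,\xi)={}&g_t\,q_\beta(\omega_0,\partial_a\omega_0)+p\,|\partial_bg_t|^2/g_t\nonumber\\
&+2\re\bigl(\overline{\partial_ap}\;\partial_bg_t\bigr).
\end{align}
Integrating over $\theta$ and $z$ removes the last term and gives
\begin{align}
c^\dag\I^\beta(t)c\leq a^\dag\I^\beta a+|b|^2/t.
\end{align}
The minimum over $a+b=c$ is $c^\dag[(\I^\beta)^{-1}+tI]^{-1}c$.

For the lower bound, use the test matrix $X(x)=O-a\cdot x$ in the variational formula for $q_\beta(\omega_t,\partial_c\omega_t)$. Integration by parts gives $\int\Tr(X^\dag\partial_c\omega_t)\,dx=a^\dag c$, while
\begin{align}
\int\|X\|^2_{\omega_t,\beta}\,dx=\int p\,\|a\cdot\theta-O\|^2_{\rho_\theta,\beta}\,d\theta+t|a|^2.
\end{align}
Optimizing over $O$ yields
\begin{align}
c^\dag\I^\beta(t)c\geq2\re a^\dag c-a^\dag(V^\beta+tI)a.
\end{align}
The choice $a=(V^\beta+tI)^{-1}c$ proves Eq.~\eqref{eq:flow}. In particular, $(\I^\beta)^{-1}\leq V^\beta\leq\Sigma_p$. Together with Eq.~\eqref{eq:compare}, this shows that the integrals in Eq.~\eqref{eq:main1} converge.

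For $K>0$, we have $\int_0^t\Tr(K+uI)^{-1}du=\ln\det(K+tI)-\ln\det K$. Equations~\eqref{eq:deBruijn} and~\eqref{eq:flow} thus imply
\begin{align}
H(t)-H(0)&\leq\LL[(\I^\beta)^{-1}+tI]-\LL[(\I^\beta)^{-1}],\\
H(t)-H(0)&\geq\LL[V^\beta+tI]-\LL[V^\beta].
\end{align}
The first term on each right-hand side is $\frac m2\ln t+O(1/t)$. Letting $t\to\infty$ and using Eq.~\eqref{eq:larget} gives Eq.~\eqref{eq:main1}.

It remains to treat Gaussian ensembles. For finite-energy states, bounded truncations of $R_j$ converge to $R_j$ in $\|\cdot\|_{\rho,\beta}$. Operators linear in $R$ may therefore be used in all our variational formulas, with
\begin{align}
\|a\cdot R\|^2_{\rho,\beta}=a^\dag\Gamma^\beta a,\qquad\Tr(R_j\partial_k\rho)=\delta_{jk}\label{eq:linear}
\end{align}
in the displacement model. Let $\rho$ be a finite-energy state without memory, and put $\varphi(\zeta)=\Tr(\rho e^{\ii\zeta\cdot R})$. For $c=\Gamma^\beta a$, the commutation relations give
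\begin{align}
\Tr\bigl[e^{\ii\zeta\cdot R}\bigl(\partial_c\rho-\mathbb{J}^\beta_\rho(a\cdot R)\bigr)\bigr]=\ii a\cdot(\nabla\varphi+\Gamma\zeta\,\varphi).\label{eq:char}
\end{align}
The right-hand side vanishes for a Gaussian state. Then $X=a\cdot R$ attains the supremum in Eq.~\eqref{eq:var}, and $\F_\rho^\beta=(\Gamma^\beta)^{-1}$. A Gaussian ensemble consequently has
\begin{align}
\F^\beta=T^\top(\Gamma^\beta)^{-1}T.\label{eq:gaussF}
\end{align}
Center its prior, with covariance $\Sigma$, and take $O=a\cdot R$ in Eq.~\eqref{eq:V}. This gives
\begin{align}
c^\dag V^\beta c&\leq\min_a\bigl\{(c-T^\top a)^\dag\Sigma(c-T^\top a)+a^\dag\Gamma^\beta a\bigr\}\nonumber\\
&=c^\dag(\Sigma^{-1}+\F^\beta)^{-1}c.
\end{align}
Hence $V^\beta\leq(\I^\beta)^{-1}$, and the two ends of Eq.~\eqref{eq:main1} coincide. \qed

\textit{\textbf{Proof of Theorem~\ref{thm:stam}.}}--- Displacements leave the state of $M$ unchanged. Testing Eq.~\eqref{eq:var} with $a\cdot R-O$, for $O$ on $M$, therefore gives
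\begin{align}
(\F_\rho^\beta)^{-1}\leq W_\rho^\beta\leq\Gamma^\beta\leq2\Gamma.\label{eq:CR}
\end{align}
Apply the channels of Eq.~\eqref{eq:Lambda} to $M$. As before, the QFI matrices do not increase, the matrices in Eq.~\eqref{eq:W} converge, and the conditional entropies converge by monotonicity and lower semicontinuity of $D$. It suffices to prove Eq.~\eqref{eq:main2} for finite-dimensional $M$.

Give the displacement model the prior $g_t$, and denote its average state by $\mathcal{N}_t(\rho)$. All entropies are now finite, so the Holevo information is
\begin{align}
\chi(t)=S(A|M)_{\mathcal{N}_t(\rho)}-S(A|M)_\rho.\label{eq:chit}
\end{align}
The choice $a\cdot R-O$ in Eq.~\eqref{eq:V} has error $t|c-a|^2+\|a\cdot R-O\|^2_{\rho,\beta}$. Minimizing over $a$ and over $O$ on $M$ gives $V^\beta\leq[t^{-1}I+(W_\rho^\beta)^{-1}]^{-1}$. Theorem~\ref{thm:model} now yields
\begin{align}
\LL[I+t(W_\rho^\beta)^{-1}]\leq\chi(t)\leq\LL[I+t\F_\rho^\beta].\label{eq:chibounds}
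\end{align}
By Eq.~\eqref{eq:CR}, the two ends are $n\ln t-\LL[W_\rho^\beta]+o(1)$ and $n\ln t+\LL[\F_\rho^\beta]+o(1)$.

For $t\geq1$, the channel $\mathcal{N}_t$ can be implemented by heterodyning $A$ and preparing a thermal state of covariance $(t-\frac12)I$ centered at the outcome. Concavity of conditional entropy gives $S(A|M)_{\mathcal{N}_t(\rho)}\geq n\,s(t-\frac12)$. Conversely, this conditional entropy is at most the entropy of $A$, which the Gibbs principle bounds by $n\,s(t+\Tr\Gamma/2n)$. Thus
\begin{align}
S(A|M)_{\mathcal{N}_t(\rho)}=n\ln(et)+o(1).
\end{align}
Substituting into Eqs.~\eqref{eq:chit} and~\eqref{eq:chibounds} and letting $t\to\infty$ proves Eq.~\eqref{eq:main2}.

Suppose that $\rho$ is Gaussian on $AM$. By Eq.~\eqref{eq:gaussF}, $\F_\rho^\beta$ is the $A$ block of $(\Gamma_{AM}^\beta)^{-1}$, so its inverse is the Schur complement of the $M$ block in $\Gamma_{AM}^\beta$. Restricting Eq.~\eqref{eq:W} to operators linear in the quadratures of $M$ gives the same Schur complement. Hence $W_\rho^\beta=(\F_\rho^\beta)^{-1}$, and both inequalities are equalities. \qed

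\begin{thebibliography}{99}
\bibitem{Stam} A. J. Stam, Inf. Control \textbf{2}, 101 (1959).
\bibitem{DCT} A. Dembo, T. M. Cover, and J. A. Thomas, IEEE Trans. Inf. Theory \textbf{37}, 1501 (1991).
\bibitem{Gross} L. Gross, Am. J. Math. \textbf{97}, 1061 (1975).
\bibitem{Carlen} E. A. Carlen, J. Funct. Anal. \textbf{101}, 194 (1991).
\bibitem{Efroimovich} S. Yu. Efroimovich, Probl. Inf. Transm. \textbf{15}, 178 (1979).
\bibitem{CB} B. S. Clarke and A. R. Barron, J. Stat. Plan. Inference \textbf{41}, 37 (1994).
\bibitem{Petz} D. Petz, Linear Algebra Appl. \textbf{244}, 81 (1996).
\bibitem{YT} K. Yamaguchi and H. Tajima, Exact characterization of the Holevo bound by a quantum Fisher information family, arXiv:2609.31601.
\bibitem{Yamagata} K. Yamagata, J. Math. Phys. \textbf{62}, 062203 (2021).
\bibitem{Holevo82} A. S. Holevo, \emph{Probabilistic and Statistical Aspects of Quantum Theory} (North-Holland, 1982).
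\bibitem{KS} R. K\"onig and G. Smith, IEEE Trans. Inf. Theory \textbf{60}, 1536 (2014).
\bibitem{HKV} S. Huber, R. K\"onig, and A. Vershynina, J. Math. Phys. \textbf{58}, 012206 (2017).
\bibitem{DPR} N. Datta, Y. Pautrat, and C. Rouz\'e, J. Math. Phys. \textbf{58}, 012205 (2017).
\bibitem{DT} G. De Palma and D. Trevisan, Commun. Math. Phys. \textbf{360}, 639 (2018).
\bibitem{DH} G. De Palma and S. Huber, J. Math. Phys. \textbf{59}, 122201 (2018).
\bibitem{CM} E. A. Carlen and J. Maas, J. Funct. Anal. \textbf{273}, 1810 (2017).
\bibitem{DTG} G. De Palma, D. Trevisan, and V. Giovannetti, IEEE Trans. Inf. Theory \textbf{63}, 728 (2017).
\bibitem{BRK} S. Beigi and S. Rahimi-Keshari, Ann. Henri Poincar\'e \textbf{26}, 2737 (2025).
\bibitem{BM26} S. Beigi and H. Mehrabi, From qubit tensorization to Gaussian optimizers in bosonic systems, arXiv:2610.28902.
\bibitem{EPnI} OpenAI, The entropy photon-number inequality, preprint (2026), github.com/openai/math.
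\bibitem{GA} Y. Gao and G. Adesso, Entanglement cost and classical capacity of multimode Gaussian states and channels, arXiv:2611.22915.
\bibitem{GLMM} W. G\'orecki, X. Lu, C. Macchiavello, and L. Maccone, Mutual information bounded by Fisher information, Phys. Rev. Research \textbf{7}, L022013 (2025).
\bibitem{KrS} C. Krattenthaler and P. B. Slater, IEEE Trans. Inf. Theory \textbf{46}, 801 (2000).
\bibitem{Hayashi} M. Hayashi, Commun. Math. Phys. \textbf{293}, 171 (2010).
\bibitem{LR} A. Lesniewski and M. B. Ruskai, J. Math. Phys. \textbf{40}, 5702 (1999).
\bibitem{BM} S. Beigi and H. Mehrabi, Monotonicity of the von Neumann entropy under quantum convolution, preprint (2025).
\bibitem{Kuznetsova} A. A. Kuznetsova, Theory Probab. Appl. \textbf{55}, 709 (2011).
\bibitem{Personick} S. D. Personick, IEEE Trans. Inf. Theory \textbf{17}, 240 (1971).
\bibitem{ZS} J. Zhang and J. Suzuki, Bayesian logarithmic derivative type lower bounds for quantum estimation, preprint (2024).
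\bibitem{HSH} A. S. Holevo, M. Sohma, and O. Hirota, Phys. Rev. A \textbf{59}, 1820 (1999).
\bibitem{EW} J. Eisert and M. M. Wolf, Gaussian quantum channels, arXiv:quant-ph/0505151.
\bibitem{Holevo21} A. S. Holevo, J. Math. Phys. \textbf{62}, 092201 (2021).
\bibitem{HF} A. S. Holevo and S. N. Filippov, Lett. Math. Phys. \textbf{113}, 10 (2023).
\bibitem{Holevo19} A. S. Holevo, \emph{Quantum Systems, Channels, Information}, 2nd ed. (De Gruyter, 2019).
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, IEEE Trans. Inf. Theory \textbf{51}, 1261 (2005).
\bibitem{YT2} K. Yamaguchi and H. Tajima, Quantifying symmetry breaking with metric adjusted quantum geometric tensors, arXiv:2609.11926.
\end{thebibliography}

\clearpage
\onecolumngrid
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}

\begin{center}
{\large\bf Supplemental Material for\\ ``Sharp Quantum Stam Inequalities from a Quantum Fisher Information Family''}
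\end{center}

\textit{\textbf{Proof of Theorem~\ref{thm:stam}(a).}}--- Every competing state $\sigma$ satisfies $S(A|M')_\sigma\geq n-\LL[\F_\sigma^\beta]\geq n-\LL[\F_\rho^\beta]$. To approach this value, we read the Gram-matrix representation of the QFI used in Ref.~\cite{YT} as the covariance matrix of a Gaussian state.

Choose finite-rank Hermitian operators $O_1,O_2,\ldots$ on $AM$ whose complex span contains all matrix units in an eigenbasis of $\rho$. Since $\Omega$ is invertible, we can subtract from each $O_i$ a constant and a real linear combination of the $R_j$ so that $\Tr(\rho O_i)=0$ and $\Tr(\rho[R_j,O_i])=0$. Products are understood as quadratic forms on $\rho^{1/2}$. It follows that $\Tr(O_i\partial_j\rho)=0$.

Fix $k$. After an invertible real linear change of $O_1,\ldots,O_k$, the antisymmetric matrix $-\ii\Tr(\rho[O_i,O_j])$ is the direct sum of a standard symplectic block and a zero block. The Gram matrix $\Tr(\rho Y_iY_j)$ of $Y=(R,O_1,\ldots,O_k)$ is positive semidefinite. For each variable in the zero block, increase its variance by $\delta>0$ and adjoin an uncorrelated conjugate variable of variance $1/(4\delta)$. This adds the positive semidefinite matrix
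\begin{align}
\begin{pmatrix}\delta&\ii/2\\-\ii/2&1/(4\delta)\end{pmatrix}
\end{align}
to the Gram matrix. The real part of the result obeys the uncertainty relation, so it is the covariance matrix of a Gaussian state $\tau$ of $A$ and finitely many further modes $M'$.

Apply Eq.~\eqref{eq:gaussF} to $\tau$ and eliminate the adjoined variables. We obtain
\begin{align}
c^\dag\F_\tau^\beta c=\sup_{a\in\mathbb{C}^{2n+k}}\bigl\{2\re a_A^\dag c-\|a\cdot Y\|^2_{\rho,\beta}-\delta(1-\beta^2)|a_0|^2\bigr\},
\end{align}
where $a_A$ and $a_0$ are the components along $R$ and along the zero block. Since $a_A^\dag c=\Tr[(a\cdot Y)^\dag\partial_c\rho]$, comparison with Eq.~\eqref{eq:var} gives $\F_\tau^\beta\leq\F_\rho^\beta$.

As $\delta\downarrow0$, the expression increases to the supremum in Eq.~\eqref{eq:var} restricted to the span of $Y$. Centering a test operator can only improve its value, so these restricted suprema increase to $c^\dag\F_\rho^\beta c$ as $k\to\infty$. All the matrices are at least $(2\Gamma)^{-1}$. Monotone convergence and Gaussian equality now show that $S(A|M')_\tau=n-\LL[\F_\tau^\beta]$ approaches $n-\LL[\F_\rho^\beta]$. \qed

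\medskip
\textit{\textbf{Proof of Theorem~\ref{thm:stam}(b).}}--- A Gaussian channel can be implemented by appending an independent Gaussian state, applying a Gaussian unitary, and discarding modes~\cite{Holevo19}. The first operation preserves $\Delta$, by additivity and Gaussian equality. The second preserves it because symplectic matrices have determinant one.

For the third, write $A=BE$. The $E$ block of $\F_\rho^\beta$ is the displacement QFI $\F^\beta_{E|BM}$ of $E$ with memory $BM$. Tracing out $E$ annihilates derivatives along displacements of $E$. Monotonicity of the QFI therefore gives
\begin{align}
\min_e\begin{pmatrix}b\\e\end{pmatrix}^\dag\F_\rho^\beta\begin{pmatrix}b\\e\end{pmatrix}\geq b^\dag\F^\beta_{B|M}b .
\end{align}
The left-hand side is the quadratic form of a Schur complement, so $\det\F_\rho^\beta\geq\det\F^\beta_{E|BM}\,\det\F^\beta_{B|M}$. The chain rule $S(BE|M)=S(B|M)+S(E|BM)$ is immediate for finite-dimensional $M$ and extends to any $M$ through Eq.~\eqref{eq:Lambda}. Consequently,
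\begin{align}
\Delta(BE|M)\geq\Delta(B|M)+\Delta(E|BM)\geq\Delta(B|M),
\end{align}
where the last step is Eq.~\eqref{eq:main2} with memory $BM$. \qed

\medskip
\textit{\textbf{Proof of Theorem~\ref{thm:stam}(c).}}--- Gaussian states have zero deficit. Conversely, suppose that $S(\rho)=n-\LL[\F_\rho^\beta]$. Equations~\eqref{eq:chit} and~\eqref{eq:chibounds} give
\begin{align}
S(\mathcal{N}_t(\rho))\leq n+\LL[(\F_\rho^\beta)^{-1}+tI]\leq n\ln(et)+\frac1{2t}\int_0^1\Tr(\F_\rho^\beta)^{-1}d\beta.\label{eq:rig1}
\end{align}
Let $\sigma$ be the Gaussian state with the same first and second moments as $\rho$. Then
\begin{align}
S(\mathcal{N}_t(\sigma))=n+\LL[\Gamma^\beta+tI]=n\ln(et)+\frac{\Tr\Gamma}{2t}+O(t^{-2}).\label{eq:rig2}
\end{align}
For $t>1$, the channel $\mathcal{N}_t$ consists of heterodyning, adding classical noise with density $g_{t-1}$, and preparing a coherent state. Let $f_\rho$ and $f_\sigma$ be the heterodyne densities. They have equal first and second moments, and $f_\sigma$ is Gaussian. Since $\ln\mathcal{N}_t(\sigma)$ is quadratic in $R$, data processing yields
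\begin{align}
S(\mathcal{N}_t(\sigma))-S(\mathcal{N}_t(\rho))=D(\mathcal{N}_t(\rho)\|\mathcal{N}_t(\sigma))\leq D(f_\rho*g_{t-1}\|f_\sigma*g_{t-1})=o(1/t).\label{eq:rig3}
\end{align}
For the last step, let $X$ have density $f_\rho$, let $Z$ be an independent standard normal vector, and put $u=1/(t-1)$. The classical relative entropy equals $\frac12\ln\det(I+u\Sigma_{f_\rho})-I(X;\sqrt uX+Z)$. It is $o(u)$ because $I(X;\sqrt uX+Z)=\frac u2\Tr\operatorname{Cov}X+o(u)$ for every $X$ of finite variance~\cite{GSV}.

Equations~\eqref{eq:rig1}--\eqref{eq:rig3} imply $\int_0^1\Tr[\Gamma^\beta-(\F_\rho^\beta)^{-1}]\,d\beta\leq0$. By Eq.~\eqref{eq:CR}, $\F_\rho^\beta=(\Gamma^\beta)^{-1}$ for almost every $\beta$. Fix such a $\beta$. By Eq.~\eqref{eq:linear}, $X=a\cdot R$ attains the supremum in Eq.~\eqref{eq:var} for $c=\Gamma^\beta a$. Its first variation vanishes, so $\partial_c\rho=\mathbb{J}_\rho^\beta(a\cdot R)$ for every $a$. Equation~\eqref{eq:char} becomes $\nabla\varphi=-\Gamma\zeta\,\varphi$, and thus $\varphi(\zeta)=e^{-\zeta^\top\Gamma\zeta/2}$. \qed

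\medskip
\textit{\textbf{Proof of Corollary~\ref{cor:CB}.}}--- Let $K$ be the support of $p$. Constant rank makes the pseudoinverse of $\mathbb{J}^\beta_{\rho_\theta}$, and hence $\F_\theta^\beta$, continuous in $\theta$. By Eq.~\eqref{eq:compare}, there is a constant $C_0$ with $C_0^{-1}I\leq\F_\theta^\beta\leq C_0(1-\beta)^{-1}I$ on $K$ for all $\beta\in[0,1)$.

We localize the prior by revealing $Y=\theta+\delta Z$, with $Z$ standard normal and $\delta=N^{-1/3}$. Let $p_Y$ be the posterior, and set
\begin{align}
H_N=h(p)-\chi_N,\qquad H_N'=\mathbb{E}[h(p_Y)-\chi_N(p_Y)].
\end{align}
Expanding the entropies gives $H_N-H_N'=H(\delta^2)-h(g_{\delta^2})$, where $H(t)$ is defined as in the main text for the $N$-copy ensemble. This difference is nonnegative by Eq.~\eqref{eq:larget}, whose proof does not need faithfulness.

An injective immersion has a Lipschitz inverse on a compact set. Tomography followed by projection onto $\{\rho_\theta:\theta\in K\}$ therefore gives an estimator with $\mathbb{E}|\hat\theta-\theta|^2=O(1/N)$. Holevo's information bound gives $H(\delta^2)\leq h(Y|\hat\theta)\leq h(Y-\hat\theta)$. Hence
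\begin{align}
0\leq H_N-H_N'\leq\frac m2\ln\bigl[1+O(N^{-1}\delta^{-2})\bigr]\longrightarrow0.\label{eq:local}
\end{align}
Each posterior ensemble is admissible. With its matrices denoted by $\I_Y^\beta$ and $V_Y^\beta$, Theorem~\ref{thm:model} gives
\begin{align}
-\mathbb{E}\,\LL[\I_Y^\beta/N]\leq H_N'+\frac m2\ln\frac N{2\pi e}\leq\mathbb{E}\,\LL[NV_Y^\beta].\label{eq:pinch}
\end{align}
Let $y$ be a measurably chosen point of $K$ nearest to $Y$, so that $|\theta-y|\leq2\delta|Z|$.

On the left, $\I_Y^\beta/N=J_{p_Y}/N+\mathbb{E}[\F_\theta^\beta|Y]$. We have $\mathbb{E}J_{p_Y}=J_p+\delta^{-2}I=o(N)$ and $\mathbb{E}\|\F_\theta^\beta-\F_y^\beta\|\to0$. Thus $\mathbb{E}\|\I_Y^\beta/N-\F_\theta^\beta\|\to0$. Both matrices are at least $C_0^{-1}I$, so $\mathbb{E}\ln\det(\I_Y^\beta/N)\to\mathbb{E}\ln\det\F_\theta^\beta$. By Jensen's inequality, these expectations are bounded in absolute value by a constant plus $m\ln[1/(1-\beta)]$. The left side of Eq.~\eqref{eq:pinch} therefore tends to $-\mathbb{E}\,\LL[\F_\theta^\beta]$.

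On the right, fix $\beta$ and a unit vector $c$. Put $a=(\F_y^\beta)^{-1}c$ and $X=(\mathbb{J}^\beta_{\rho_y})^{-1}\partial_a\rho_y$, using the pseudoinverse. The operator $X$ is bounded uniformly in $y$ and $c$, and
\begin{align}
\Tr(\rho_yX)=0,\qquad\Tr(X\partial_j\rho_y)=c_j,\qquad\|X\|^2_{\rho_y,\beta}=c^\dag(\F_y^\beta)^{-1}c .
\end{align}
Take $O=c\cdot y+N^{-1}\sum_{k=1}^NX^{(k)}$, where $X^{(k)}$ acts on copy $k$. Taylor's theorem gives
\begin{align}
\|c\cdot\theta-O\|^2_{\rho_\theta^{\otimes N},\beta}
&\leq|c\cdot(\theta-y)-\Tr(\rho_\theta X)|^2+N^{-1}\|X\|^2_{\rho_\theta,\beta}\nonumber\\
&\leq C_\beta|\theta-y|^4+N^{-1}\bigl[c^\dag(\F_y^\beta)^{-1}c+C_\beta|\theta-y|\bigr].
\end{align}
It follows that $NV_Y^\beta\leq(\F_y^\beta)^{-1}+\epsilon_YI$, with $\epsilon_Y\geq0$ and $\mathbb{E}\epsilon_Y=O(N\delta^4+\delta)\to0$. Hence $\limsup_N\mathbb{E}\ln\det(NV_Y^\beta)\leq-\mathbb{E}\ln\det\F_\theta^\beta$. The inequality $V_Y^\beta\leq2V_Y^0$ bounds these expectations from above uniformly in $\beta$ and $N$. By the reverse Fatou lemma, the right side of Eq.~\eqref{eq:pinch} has upper limit at most $-\mathbb{E}\,\LL[\F_\theta^\beta]$. Equation~\eqref{eq:local} completes the proof. \qed

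\medskip
\textit{\textbf{Proof of Corollary~\ref{cor:acc}.}}--- Mutual information is a supremum over finite partitions of the outcomes, so for the upper bound it suffices to consider measurements with finitely many outcomes. Let $\bar J$ be the mean classical Fisher matrix of such a measurement. It is real, and $\bar J\leq\F^\beta$ for every $\beta$ by monotonicity. Equation~\eqref{eq:gaussprior}, applied to the outcome distributions, bounds the mutual information by $\frac12\ln\det(I+\Sigma\bar J)$. By Eq.~\eqref{eq:compare}, the matrix $V=[(1-\epsilon)\bar J+\epsilon\F^0/2]^{-1}$ is feasible for $0<\epsilon<1$. Letting $\epsilon\to0$ proves the upper bound.

For attainability, we use Theorem H.8 of Ref.~\cite{YT2}, in the form given in Eq.~(41) of Ref.~\cite{YT}. Let $K>0$ and $V>0$ be real symmetric, let $\Omega_0$ be real antisymmetric with $K+\ii\Omega_0\geq0$, and let $T$ be real. The theorem states that a real matrix $B$ with $BT=I$ and $V\geq B(K+\ii\Omega_0)B^\top$ exists if and only if $T^\top(K-\ii\beta\Omega_0)^{-1}T\geq V^{-1}$ for all $|\beta|<1$.

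Take $K=\Gamma$ and $\Omega_0=\Omega/2$. By Eq.~\eqref{eq:gaussF} and $\F^{-\beta}=(\F^\beta)^\top$, every feasible $V$ admits such a $B$. The real matrix $Q=V-B\Gamma B^\top$ then satisfies $Q\geq\pm\ii B\Omega B^\top/2$. This is the condition for a Gaussian measurement of $BR$ with added noise covariance $Q$ to exist~\cite{Holevo82,Holevo19}. Its outcome is normal with mean $\theta$ and covariance $V$, so its mutual information with $\theta$ is $\frac12\ln\det(I+\Sigma V^{-1})$. \qed

\end{document}
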